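\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\La}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}

\title{A Short Convergence Proof for Projected Push-Sum Gradient Descent-Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the projected push-sum gradient descent-ascent
method of Zimmermann, Tatarenko, Willert and Adamy converges to an optimal
primal-dual pair. Each communication round lowers the Lyapunov function by
enough to absorb the disagreement between the agents, so no separate analysis
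of matrix products is needed. An elementary lemma on sequences is then applied
twice, once for the primal variables and once for the multipliers. The second
application also closes a gap in the original proof. The step-sizes need not be
monotone, and the optimal multipliers need not be unique.
\end{abstract}

\section{Introduction}
We study a network of agents that minimize the sum of their private cost
functions while communicating over a directed graph. Some constraints are known
to everyone, others to a single agent. In economic dispatch, for instance, the
power balance is shared and the generator limits are private. For this setting,
Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} combined the push-sum
protocol \cite{Kempe} with a projection for the shared constraints and Lagrange
multipliers for the private ones. Their main theorem states that the primal and
dual iterates converge to an optimal pair.

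The usual analysis of such methods treats consensus first and optimality
afterwards. This is the case in \cite{NOP} for doubly stochastic weights, in
\cite{NO} for push-sum, and in the later refinement \cite{LinLiu}. The proof in
\cite{ZTWA}, which is the only one of this theorem known to us, follows the
same route. It determines the limits of products of time-varying stochastic
matrices, bounds their convergence rate, unrolls the iteration and sums the
resulting convolutions with a lemma from \cite{NOP}. The outcome is inserted
into a Lyapunov inequality. In its last step, however, that proof infers the
optimality of a multiplier from complementary slackness alone, which is not
sufficient.

Our proof obtains consensus, primal optimality and dual optimality from one
inequality. Its ingredients have precedents. The Lyapunov function and the
expansion of the local update are those of \cite[Prop.~1]{ZTWA}. The exact loss
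of a weighted quadratic function under averaging, and its lower bound by the
squared diameter, appear for pure consensus in
\cite[Lemmas~2 and~3]{NedicLiu}, building on \cite{Touri}. The role of the
push-sum weights in such averages is made explicit in \cite{LinLiu}. Our lemma
on sequences is a signed variant of a Barbalat-type argument found in
\cite{AIS} and \cite{BT}. The order of the final steps imitates the LaSalle
argument for continuous-time primal-dual dynamics \cite{CMC}. None of these
results is assumed below.

The contribution lies in two observations. First, if the averaging loss is kept
in the Lyapunov inequality, it absorbs the consensus error within the same time
step. This removes the matrix products, their rates and the convolution sums,
that is, Lemmas~1--3 of \cite{ZTWA}. Second, once the primal iterates converge,
the Lyapunov function converges for \emph{every} primal reference point,
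optimal or not. The argument that gave primal optimality then gives dual
optimality as well.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} states
the problem and the algorithm and analyzes one communication round.
Section~\ref{sec:conv} proves convergence. Section~\ref{sec:examples}, on which
the proof does not depend, illustrates the gap and the role of convexity, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and Graphs}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $x[t]$ for
the value of $x$ at time $t$. Vectors are bold, $\bm 1$ is the vector of ones,
and inequalities between vectors hold entrywise. The projection
$\Pi_{\mathcal S}$ onto a closed convex set $\mathcal S$ satisfies
\begin{equation}\label{eq:proj}
\|\Pi_{\mathcal S}(\bm u)-\bm v\|\le\|\bm u-\bm v\|
\quad\text{for all }\bm v\in\mathcal S .
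\end{equation}

Communication is described by a non-negative $n\times n$ matrix $\bm P$. Its
graph has the vertex set $[n]$ and an edge $(j,i)$ whenever $P_{ij}>0$. As in
\cite{ZTWA}, every vertex has a self-loop, so $P_{ii}>0$. From
Perron--Frobenius theory \cite{Seneta} we need one fact: if $\bm P$ is
column-stochastic and its graph is strongly connected, then $\bm P\bm w=\bm w$
for some $\bm w$ with positive entries.

\section{Projected Push-Sum Gradient Descent-Ascent}\label{sec:method}
\subsection{Problem formulation}
Given differentiable functions $F_i:\mathbb R^d\to\mathbb R$ and
$\bm g_i:\mathbb R^d\to\mathbb R^{m_i}$, the agents solve
\begin{equation}\label{eq:problem}
\min_{\x\in\X}F(\x)=\sum_{i=1}^nF_i(\x)
\quad\text{s.t. }\bm g_i(\x)\le\bm 0,\ i\in[n].
\end{equation}
For $\bmu=(\bmu_1,\dots,\bmu_n)\ge\bm 0$, define
\begin{gather*}
\La_i(\x,\bmu_i)=F_i(\x)+\bmu_i^T\bm g_i(\x),\\
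\La(\x,\bmu)=\sum_{i=1}^n\La_i(\x,\bmu_i),\qquad
q(\bmu)=\inf_{\x\in\X}\La(\x,\bmu).
\end{gather*}
Let $F^*$ be the optimal value of \eqref{eq:problem} and
$q^*=\sup_{\bmu\ge\bm 0}q(\bmu)$. A vector $\bmu\ge\bm 0$ is dual optimal if
$q(\bmu)=q^*$.

\begin{assum}\label{as:convex}
On $\X$, the $F_i$ and the components of the $\bm g_i$ are convex and $F$ is
strongly convex. The value $F^*$ is finite and equals $q^*$. The sets
$\M_i\subset\mathbb R^{m_i}_{\ge0}$ are compact and convex, and
$\M=\M_1\times\dots\times\M_n$ contains a dual optimal vector.
\end{assum}

\begin{assum}\label{as:set}
The set $\X$ is compact and convex.
\end{assum}

\begin{assum}\label{as:grad}
There is a constant $L$ that bounds $\|\nabla_{\x}\La_i\|$ and
$\|\nabla_{\bmu_i}\La_i\|$ on $\X\times\M_i$ for all $i$.
\end{assum}

\begin{assum}\label{as:graph}
The matrix $\bm P$ is column-stochastic and its graph is strongly connected.
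\end{assum}

\begin{remark}
These are the assumptions of \cite{ZTWA}, with two tacit ones written out.
Projections are defined there only onto convex sets, so the $\M_i$ are convex.
Convexity of each $F_i$ is used there in the proof of Proposition~1.
Section~\ref{sec:examples} shows that it can be relaxed, but not omitted.
\end{remark}

By Assumption~\ref{as:grad}, $\La_i$ is $L$-Lipschitz in each argument on
$\X\times\M_i$. The feasible set of \eqref{eq:problem} is non-empty, compact
and convex, so there is a unique solution $\x^*$. For every dual optimal
$\bmu^*$ and all $(\x,\bmu)\in\X\times\M$,
\begin{equation}\label{eq:saddle}
\La(\x^*,\bmu)\le F^*=q(\bmu^*)\le\La(\x,\bmu^*).
\end{equation}
For $\bmu^*\in\M$ it follows that the strongly convex function
$\La(\cdot,\bmu^*)$ has the minimum $F^*$ on $\X$, attained only at $\x^*$.

\subsection{The algorithm and its communication round}
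Starting from $y_i[0]=1$ and arbitrary $\x_i[0]$, $\bmu_i[0]$, the method of
\cite{ZTWA} reads
\begin{subequations}\label{eq:alg}
\begin{align}
y_i[t+1]&=\sum_{j=1}^nP_{ij}y_j[t],\label{eq:y}\\
\z_i[t]&=\frac1{y_i[t+1]}\sum_{j=1}^nP_{ij}y_j[t]\x_j[t],\label{eq:z}\\
\x_i[t+1]&=\Pi_{\X}\Big(\z_i[t]-\alpha_t
 \frac{\nabla_{\x}\La_i(\z_i[t],\bmu_i[t])}{y_i[t+1]}\Big),\label{eq:x}\\
\bmu_i[t+1]&=\Pi_{\M_i}\big(\bmu_i[t]+\alpha_t\bm g_i(\z_i[t])\big),
 \label{eq:mu}
\end{align}
\end{subequations}
where $\alpha_t>0$ and we have inserted $\nabla_{\bmu_i}\La_i=\bm g_i$. The
weights $y_i[t]$ are positive and sum to $n$ by column-stochasticity. We
measure the position and the spread of the estimates by
\begin{equation*}
\xb[t]=\frac1n\sum_{i=1}^ny_i[t]\x_i[t],\qquad
D_t=\max_{i,j}\|\x_i[t]-\x_j[t]\|.
\end{equation*}
From now on $t\ge1$, so that $\x_i[t]\in\X$ and $\bmu[t]\in\M$. The points
$\x_i[t]$, $\z_i[t]$ and $\xb[t]$ all belong to the convex hull of the
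$\x_j[t]$. Hence they lie in $\X$ and within distance $D_t$ of each other. In
calculations that concern a single step, we omit $[t]$ and mark time $t+1$ by a
superscript $+$.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:graph}, there are $\eta,c>0$ such that, for all $t$
and all $\x\in\mathbb R^d$, we have $y_i\ge\eta$,
$\sum_iy_i^+\z_i=n\xb$ and
\begin{equation}\label{eq:mix}
\sum_iy_i^+\|\z_i-\x\|^2\le\sum_iy_i\|\x_i-\x\|^2-2cD_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Scale $\bm w$ so that $\bm w\le\bm 1$. Then
$\bm y[t]=\bm P^t\bm 1\ge\bm P^t\bm w=\bm w$. Let $\eta$ be the least value of
$P_{ij}w_j$ over all edges $(j,i)$, and put $a_{ij}=P_{ij}y_j$. Then
$a_{ij}\ge\eta$ on every edge, and $y_i\ge a_{ii}\ge\eta$. By
column-stochasticity, \eqref{eq:y} and \eqref{eq:z},
\begin{equation*}
\sum_ia_{ij}=y_j,\quad\sum_ja_{ij}=y_i^+,\quad
\sum_ja_{ij}(\x_j-\z_i)=\bm 0 .
\end{equation*}
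Summing the last identity over $i$ gives $\sum_iy_i^+\z_i=n\xb$. The same
identity cancels the cross terms in
$\sum_{i,j}a_{ij}\|(\x_j-\z_i)+(\z_i-\x)\|^2$, so that
\begin{equation*}
\sum_jy_j\|\x_j-\x\|^2=E+\sum_iy_i^+\|\z_i-\x\|^2
\end{equation*}
with $E=\sum_{i,j}a_{ij}\|\x_j-\z_i\|^2$. For an edge $(j,i)$, we use the
self-loop $(i,i)$ as well and find
\begin{equation*}
\|\x_j-\x_i\|\le\|\x_j-\z_i\|+\|\x_i-\z_i\|\le2\sqrt{E/\eta}.
\end{equation*}
Any two vertices are joined by a path of fewer than $n$ edges. Thus
$D_t\le2n\sqrt{E/\eta}$, and \eqref{eq:mix} holds with $c=\eta/(8n^2)$.
\end{proof}

\section{Convergence of the Algorithm}\label{sec:conv}
We use the step-size condition of \cite{ZTWA} without its monotonicity
requirement.

\begin{assum}\label{as:step}
The positive step-sizes satisfy $\sum_t\alpha_t=\infty$ and
$\sum_t\alpha_t^2<\infty$.
\end{assum}

For a reference point $(\x,\bnu)\in\X\times\M$, not necessarily optimal, let
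\begin{align*}
V_t(\x,\bnu)&=\sum_{i=1}^n\big(y_i[t]\|\x_i[t]-\x\|^2
 +\|\bmu_i[t]-\bnu_i\|^2\big),\\
G_t(\x,\bnu)&=\La(\xb[t],\bnu)-\La(\x,\bmu[t]).
\end{align*}
The next result bounds the change of both quantities in one step.

\begin{prop}\label{prop:step}
Under Assumptions~\ref{as:convex}--\ref{as:graph}, there are constants
$C,K\ge0$ such that, at every reference point and for all $t\ge1$,
\begin{gather}
V_{t+1}\le V_t-2\alpha_tG_t-cD_t^2+C\alpha_t^2,\label{eq:descent}\\
|G_{t+1}-G_t|\le K\alpha_t.\label{eq:slow}
\end{gather}
\end{prop}

\begin{proof}
Apply \eqref{eq:proj} to \eqref{eq:x} and \eqref{eq:mu} and expand the squares.
Since $y_i^+\ge\eta$,
\begin{align}
&y_i^+\|\x_i^+-\x\|^2+\|\bmu_i^+-\bnu_i\|^2\nonumber\\
&\quad\le y_i^+\|\z_i-\x\|^2+\|\bmu_i-\bnu_i\|^2\nonumber\\
&\qquad-2\alpha_tb_i+(1+1/\eta)L^2\alpha_t^2,\label{eq:local}
\end{align}
where
\begin{equation*}
b_i=\nabla_{\x}\La_i(\z_i,\bmu_i)^T(\z_i-\x)+\bm g_i(\z_i)^T(\bnu_i-\bmu_i).
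\end{equation*}
By convexity, the first term of $b_i$ is at least
$\La_i(\z_i,\bmu_i)-\La_i(\x,\bmu_i)$. The second equals
$\La_i(\z_i,\bnu_i)-\La_i(\z_i,\bmu_i)$. Hence
$b_i\ge\La_i(\z_i,\bnu_i)-\La_i(\x,\bmu_i)$, and $\|\z_i-\xb\|\le D_t$ yields
\begin{equation}\label{eq:gap}
\sum_ib_i\ge G_t-nLD_t .
\end{equation}
We sum \eqref{eq:local} over $i$ and insert \eqref{eq:mix} and \eqref{eq:gap}:
\begin{align*}
V_{t+1}\le{}&V_t-2\alpha_tG_t-2cD_t^2+2nL\alpha_tD_t\\
&+n(1+1/\eta)L^2\alpha_t^2 .
\end{align*}
Now \eqref{eq:descent} follows from
$2nL\alpha_tD_t\le cD_t^2+n^2L^2\alpha_t^2/c$.

Because $\z_i\in\X$ and $\bmu_i\in\M_i$, \eqref{eq:proj} also gives
$y_i^+\|\x_i^+-\z_i\|\le L\alpha_t$ and $\|\bmu_i^+-\bmu_i\|\le L\alpha_t$. By
Lemma~\ref{lem:mix},
\begin{equation*}
\|\xb^+-\xb\|=\Big\|\frac1n\sum_iy_i^+(\x_i^+-\z_i)\Big\|\le L\alpha_t .
\end{equation*}
The Lipschitz property of the $\La_i$ then gives \eqref{eq:slow} with
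$K=2nL^2$.
\end{proof}

To pass to the limit, we need one fact about real sequences. It places no
condition on the sign of $u_t$.

\begin{lemma}\label{lem:seq}
Let Assumption~\ref{as:step} hold and let $C,K\ge0$. If $v_t$ converges and,
for all $t\ge1$,
\begin{equation*}
v_{t+1}\le v_t-2\alpha_tu_t+C\alpha_t^2,\qquad|u_{t+1}-u_t|\le K\alpha_t,
\end{equation*}
then $\limsup_{t\to\infty}u_t\le0$.
\end{lemma}

\begin{proof}
Fix $h>0$. Given $s$, let $r>s$ be the first index with
$A:=\sum_{t=s}^{r-1}\alpha_t\ge h$. Then $u_t\ge u_s-Kh$ for $s\le t<r$.
Summing the first inequality over these $t$ gives
\begin{equation*}
2A(u_s-Kh)\le|v_s-v_r|+C\sum_{t\ge s}\alpha_t^2 .
\end{equation*}
The right side tends to $0$ as $s\to\infty$, and $A\ge h$. Therefore
$\limsup_su_s\le Kh$. Let $h\to0$.
\end{proof}

Together, Proposition~\ref{prop:step} and Lemma~\ref{lem:seq} show that, at
every reference point,
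\begin{equation}\label{eq:key}
V_t(\x,\bnu)\text{ converges}\ \Longrightarrow\
\limsup_{t\to\infty}G_t(\x,\bnu)\le0 .
\end{equation}
The main result, Theorem~1 of \cite{ZTWA}, follows by using this implication
twice.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:step}, there is a dual optimal
$\hat{\bmu}\in\M$ such that the iterates \eqref{eq:alg} satisfy
$\x_i[t]\to\x^*$ and $\bmu_i[t]\to\hat{\bmu}_i$ for all $i\in[n]$.
\end{thm}

\begin{proof}
\emph{Step 1: The primal iterates converge.}
Let $\bmu^*\in\M$ be any dual optimal vector. By \eqref{eq:saddle},
\begin{equation}\label{eq:nonneg}
G_t(\x^*,\bmu^*)\ge\La(\xb[t],\bmu^*)-F^*\ge0 .
\end{equation}
By \eqref{eq:descent}, the non-negative sequence
$V_t(\x^*,\bmu^*)+C\sum_{s\ge t}\alpha_s^2$ therefore drops by at least
$cD_t^2$ in step $t$. Hence $V_t(\x^*,\bmu^*)$ converges and $D_t\to0$. Now
\eqref{eq:key} and \eqref{eq:nonneg} give $\La(\xb[t],\bmu^*)\to F^*$. Since
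$\X$ is compact and $\x^*$ is the only minimizer of $\La(\cdot,\bmu^*)$, we
obtain $\xb[t]\to\x^*$. As $D_t\to0$, also $\x_i[t]\to\x^*$ for all $i$.

\emph{Step 2: Dual cluster points are optimal.}
Take any $\x\in\X$. The positive weights $y_i[t]$ sum to $n$ and
$\x_i[t]\to\x^*$, so
\begin{equation*}
V_t(\x,\bmu^*)-V_t(\x^*,\bmu^*)\to n\|\x^*-\x\|^2 .
\end{equation*}
Thus $V_t(\x,\bmu^*)$ converges too, and \eqref{eq:key} gives
\begin{equation*}
\liminf_{t\to\infty}\La(\x,\bmu[t])\ge
\lim_{t\to\infty}\La(\xb[t],\bmu^*)=F^*.
\end{equation*}
Let $\hat{\bmu}$ be a cluster point of $\bmu[t]$ in the compact set $\M$. Then
$\La(\x,\hat{\bmu})\ge F^*$ for every $\x\in\X$. This means
$q(\hat{\bmu})\ge q^*$, so $\hat{\bmu}$ is dual optimal.

\emph{Step 3: The dual iterates converge.}
Step 1 with $\bmu^*=\hat{\bmu}$ shows that $V_t(\x^*,\hat{\bmu})$ converges. It
tends to $0$ along a subsequence on which $\bmu[t]\to\hat{\bmu}$. Its limit is
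therefore $0$, and $\bmu[t]\to\hat{\bmu}$.
\end{proof}

\begin{remark}
Strong convexity served only to make minimizers unique, so strict convexity of
$F$ is enough.
\end{remark}

\section{Examples and Discussion}\label{sec:examples}
\subsection{Why Step 2 is needed}
The proof in \cite{ZTWA} concludes that a cluster point $\hat{\bmu}$ is dual
optimal because $\La(\x^*,\hat{\bmu})=\max_{\bmu\ge\bm 0}\La(\x^*,\bmu)$. This
inference already fails for a dispatch problem with two generators. Let
$\x=(p_1,p_2)$, $F_i=p_i^2$, $\M_i=[0,5]$ and
\begin{gather*}
\X=\{\x\ge\bm 0:p_1+p_2=4\},\\
g_1=p_1-1,\qquad g_2=p_2-4 .
\end{gather*}
Then $\x^*=(1,3)$, $F^*=10$ and $\bmu^*=(4,0)$. The vector
$\hat{\bmu}=\bm 0$ maximizes $\La(\x^*,\bmu)=10-\mu_2$, yet $q(\bm 0)=8<10$.
Optimality of a multiplier has to be tested at points $\x\ne\x^*$, as is done
in Step 2.

\subsection{Convexity of the sum alone is not enough}
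Let $n=2$, $\X=[-1,1]$, $g_i\equiv-1$, $\M_i=\{0\}$, $P_{11}=P_{22}=3/4$ and
$P_{12}=P_{21}=1/4$, so that $y_i[t]=1$. The function
$\phi(x)=\frac{x^2}{2\pi}\sin\frac{2\pi}{|x|}$, with $\phi(0)=0$, is
differentiable with bounded derivative on $\X$. For integers $k\ge0$, it
satisfies $\phi(\pm2^{-k})=0$ and $\phi'(\pm2^{-k})=\mp1$. Put
\begin{align*}
F_1(x)&=(x-1)^2+2(x-1)\phi(x),\\
F_2(x)&=(x-1)^2-2(x-1)\phi(x).
\end{align*}
Then $F=2(x-1)^2$ and $x^*=1$, and all assumptions hold except convexity of the
individual $F_i$. Moreover, $F_1'(2^{-k})=F_2'(-2^{-k})=0$. From
$x_1[0]=-x_2[0]=1$, each communication round halves both estimates and each
gradient step is zero. Hence $x_1[t]=-x_2[t]=2^{-t}\to0\ne x^*$.

\subsection{Weakly convex local costs}
Theorem~\ref{thm:main} does remain true if $F$ is $\sigma$-strongly convex and
each $F_i+\frac\rho2\|\cdot\|^2$ is convex on $\X$ for some $\rho>0$. This
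includes all non-convex $F_i$ with Lipschitz gradients. Convexity of the $F_i$
entered only through \eqref{eq:gap}, so it suffices to recover that inequality
with another constant.

Let $R$ be the diameter of $\X$, $\ell_i=\La_i(\cdot,\bmu_i)$ and
$\ell=\sum_i\ell_i$. Put $\theta=\sigma/(\sigma+n\rho)$ and
$\bm u=\xb+\theta(\x-\xb)\in\X$. Weak convexity gives
\begin{equation*}
\nabla\ell_i(\z_i)^T(\z_i-\bm u)\ge
\ell_i(\z_i)-\ell_i(\bm u)-\tfrac\rho2\|\z_i-\bm u\|^2 .
\end{equation*}
On the left, replace $\z_i-\bm u=\theta(\z_i-\x)+(1-\theta)(\z_i-\xb)$ by
$\theta(\z_i-\x)$. On the right, replace $\z_i$ by $\xb$. The total error is at
most $BD_t$, where $B=2L+\rho R$. Summing over $i$,
\begin{align*}
&\theta\sum_i\nabla\ell_i(\z_i)^T(\z_i-\x)+nBD_t\\
&\quad\ge\ell(\xb)-\ell(\bm u)-\tfrac{n\rho}2\theta^2\|\x-\xb\|^2
\ge\theta\big(\ell(\xb)-\ell(\x)\big).
\end{align*}
The last step uses the $\sigma$-strong convexity of $\ell$ and
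$n\rho\theta=\sigma(1-\theta)$. The second term of $b_i$ is at least
$\La_i(\xb,\bnu_i)-\ell_i(\xb)-2LD_t$. Thus \eqref{eq:gap} holds with
$2L+B/\theta$ in place of $L$, which changes only the constant $C$.

\section{Conclusion}\label{sec:conclusion}
Convergence of projected push-sum gradient descent-ascent follows from a
one-step estimate and one lemma on sequences. The loss caused by averaging
yields consensus. The estimate at an optimal reference point yields primal
convergence, and the same estimate at all other primal reference points yields
optimality of the multipliers. The network enters only through
Lemma~\ref{lem:mix}, so the proof applies to any communication scheme for which
that lemma holds.

\end{document}
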